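# A Short Proof of the Asymptotics of a Bandwidth Selector for Bivariate Kernel Regression

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

The iterative plug-in selector of Herrmann, Engel, Wand and Gasser rests on expansions of three curvature estimators at data-dependent pilot bandwidths. We derive all these expansions from one formula, in the original setting of a regular fixed design, independent errors, Lipschitz kernels and a regression function with four continuous derivatives. A kernel with random bandwidths is written as an integral of non-random kernels with bounded coefficients, after which second moments suffice. In the two regimes where noise enters the leading term, the printed statement needs a corrected cross term, uniformly integrable squared errors and pilot bandwidths of larger order than the design spacing. We show that it is false if any of these amendments is omitted. With uniformly integrable squared errors, non-degenerate curvature and a root-$n$ consistent variance estimator, the selector has relative variability $O_p(n^{-1/2})$ after seven iterations, where nine were stated.

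*Keywords*: BANDWIDTH SELECTION; ITERATIVE PLUG-IN RULE; QUADRATIC FUNCTIONAL; RANDOM BANDWIDTH

## 1. INTRODUCTION

A plug-in bandwidth requires an estimate of curvature, which in turn requires pilot bandwidths. Gasser *et al.* (1991) proposed alternating between the two. Herrmann (1994) found the limit distribution of their selector, and Engel *et al.* (1994) adapted it to densities.

Herrmann *et al.* (1995), henceforth HEWG, extended the method to bivariate regression. Their main result, stated in their Appendix C, describes the curvature estimators in three regimes of pilot bandwidths. For its proof they refer to the techniques behind theorem 2 of Gasser *et al.* (1991), which is the closest earlier work. We know of no written proof of the bivariate result. We have not had the text of the univariate proof at hand, so our comparison is with the customary methods.

The main difficulty is that the four pilot bandwidths depend on the data, while a remainder $O_p(n^{-1/2})$ leaves no room for even a logarithmic loss. Random bandwidths are usually handled by high moment bounds on a grid, by tightness of a process indexed by the bandwidths (Müller and Prewitt, 1993) or by empirical process theory (Einmahl and Mason, 2005). We need none of these. We apply the fundamental theorem of calculus to each factor of the product kernel, so that the random bandwidths enter only through coefficients in $[-1,1]$. The probability theory then reduces to one second-moment inequality and a weak law of large numbers. One calculation covers all three functionals in all three regimes.

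The ingredients are classical. Bounding a function by integrals of its derivatives is the idea of Sobolev's inequality, and the derivative of a kernel in its bandwidth occurs, for example, in Härdle *et al.* (1988) and Giné and Sang (2010). The division into signal, cross and noise terms, with a cross term of order $n^{-1/2}$, is familiar for non-random bandwidths; see Hall and Marron (1987), Ruppert *et al.* (1995) and the heuristic discussion in section 3 of Mammen and Park (2005). Our analysis of the iteration follows the outline in HEWG.

Section 2 gives the model. Section 3 states the main result and applies it to the selector. Section 4 explains the amendments to the printed statement. The technical proofs are in the appendices.

## 2. BIVARIATE REGRESSION MODEL

We observe $Y_i=r(x_i)+\epsilon_i$, $i=1,\ldots,n$, at fixed points $x_i=(t_i,u_i)$ of a compact set $A\subset\mathbf R^2$. The following assumptions of HEWG hold throughout.

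The errors are independent with mean 0 and variance $\sigma^2>0$. The set $A$ is partitioned into cells $A_i\ni x_i$ of diameter $O(n^{-1/2})$ and area $\lambda_i=\{nf(x_i)\}^{-1}+o(n^{-1})$, uniformly in $i$, where $f$ is positive and continuous. The function $r$ has continuous partial derivatives of order four. The weight $\omega$ is a twice continuously differentiable probability density with compact support $B$ in the interior of $A$.

Write $\langle g,h\rangle=\int\omega gh$, $\|g\|_\omega^2=\langle g,g\rangle$ and $R(W)=\int W^2$. The norms $\|\cdot\|_p$ are unweighted. The indices $j,k$ run over $\{t,u\}$, and

$$I_{jk}=\langle\partial_j^2r,\partial_k^2r\rangle,\qquad I_f=\int\omega/f,\qquad \Delta(I)=(I_{tt}I_{uu})^{1/2}+I_{tu}.$$

We regard $I$ as a symmetric $2\times2$ matrix and assume that $I_{tt},I_{uu}>0$.

The kernels $K$, $M$ and $L$ are Lipschitz on $\mathbf R$ and vanish outside $[-1,1]$. Both $K$ and $M$ have integral 1 and first moment 0, and $\mu_2=\int x^2K\ne0$. The moments of $L$ (the $L_2$ of HEWG) of orders $0,1,2,3$ are $0,0,2,0$. Hence

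$$\Lambda(x)=\int_{-\infty}^x(x-y)L(y)\,dy$$

vanishes outside $[-1,1]$, has integral 1 and first moment 0, and satisfies $\Lambda''=L$.

Put $W_h(x)=h^{-1}W(x/h)$ and $Y=\sum Y_i1_{A_i}$. The regression estimator is the convolution $(K_{b_t}\otimes K_{b_u})*Y$. Its mean integrated squared error with weight $\omega$ is $\mathrm{MISE}(b)$, with asymptotic form

$$\mathrm{AMISE}(b)=\frac{\mu_2^2}{4}\left\{(b_t^2I_{tt}^{1/2}-b_u^2I_{uu}^{1/2})^2+2b_t^2b_u^2\Delta(I)\right\}+\frac{\sigma^2R(K)^2I_f}{nb_tb_u}.\tag{2.1}$$

If $\Delta(I)>0$, the unique minimizer is $b_{\rm AMISE}=n^{-1/6}F(\sigma^2,I)$, where

$$F_t=\left\{\frac{\sigma^2R(K)^2I_fI_{uu}^{3/4}}{\mu_2^2I_{tt}^{3/4}\Delta(I)}\right\}^{1/6},\qquad F_u=(I_{tt}/I_{uu})^{1/4}F_t.$$

The map $F$ is smooth and positive wherever $\sigma^2$, $I_{tt}$, $I_{uu}$ and $\Delta(I)$ are positive, in particular at positive definite $I$. It is homogeneous of degree $-1/6$ in $I$.

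The theory in HEWG concerns bandwidths tending to 0. Accordingly, $b_{\rm MISE}$ denotes a minimizer of MISE over $(0,h_0]^2$, for a sufficiently small fixed $h_0$. Appendix C shows that $b_{\rm MISE}\sim b_{\rm AMISE}$ componentwise when $\Delta(I)>0$.

## 3. ASYMPTOTICS OF THE ITERATIVE PLUG-IN RULE

For pilot bandwidths $\alpha_t,\alpha_u,\beta_t,\beta_u$, the estimators of HEWG can be written as

$$\hat I_{jk}=\langle(\partial_j^2\kappa_j)*Y,(\partial_k^2\kappa_k)*Y\rangle,\qquad \kappa_t=\Lambda_{\alpha_t}\otimes M_{\alpha_u},\quad\kappa_u=M_{\beta_t}\otimes\Lambda_{\beta_u}.$$

The pilot bandwidths may depend on the data in any way, provided that, for some $\gamma\ge0$, each is $1+o_p(n^{-\gamma})$ times the corresponding non-random bandwidth

$$\alpha_t^\circ\sim c_tn^{-\xi},\quad\alpha_u^\circ\sim c_un^{-\zeta},\quad\beta_t^\circ\sim d_tn^{-\zeta},\quad\beta_u^\circ\sim d_un^{-\xi}.\tag{3.1}$$

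Here $0<\xi\le\zeta$ and the constants are positive. Put $v_n=n^{-1+5\xi+\zeta}$ and $J=\sigma^2R(L)R(M)I_f$, and define the symmetric matrix $V$ by

$$V_{tt}=Jc_t^{-5}c_u^{-1},\qquad V_{uu}=Jd_t^{-1}d_u^{-5},\qquad V_{tu}=\rho(V_{tt}V_{uu})^{1/2}.$$

The correlation is $\rho=0$ if $\xi<\zeta$, and $\rho=\tau(c_t/d_t)\,\tau(d_u/c_u)$ if $\xi=\zeta$, where

$$\tau(a)=\left\{\frac a{R(L)R(M)}\right\}^{1/2}\int L(x)M(ax)\,dx.$$

Since $\int L=0\ne\int M$, the Cauchy–Schwarz inequality is strict and $|\tau(a)|<1$. Thus $V$ is positive definite.

We say that *condition U* holds if the $\epsilon_i^2$ are uniformly integrable. This is automatic for errors with a common distribution.

**Theorem 1.** *Let the pilot bandwidths be as above, with $\zeta<\frac12$. Then*

$$\hat I=I+D_n+o_p(n^{-2\xi-\gamma})+O_p(n^{-1/2})+v_nV_n,\tag{3.2}$$

*where $D_n=O(n^{-2\xi})$ is non-random and $V_n=O_p(1)$. Under condition U, $V_n\to V$ in probability. In particular:*

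(a) *if $5\xi+\zeta>1$ and condition U holds, then $\hat I=v_n\{V+o_p(1)\}$ and $\Delta(\hat I)=v_n\{\Delta(V)+o_p(1)\}$;*

(b) *if $5\xi+\zeta=1$ and condition U holds, then $\hat I=I+V+o_p(1)$ and $\Delta(\hat I)=\Delta(I+V)+o_p(1)$;*

(c) *if $5\xi+\zeta=\frac12$, then both $\hat I-I$ and $\Delta(\hat I)-\Delta(I)$ have the form*

$$O(n^{-2\xi})+o_p(n^{-2\xi-\gamma})+O_p(n^{-1/2}),$$

*with a non-random first term.*

The proof is in Appendices A and B.

The selector starts from $\hat b_t^{(0)}=\hat b_u^{(0)}=\{\text{area}(A)/n\}^{1/2}$. Given $c,d>0$ and a variance estimator $\hat\sigma^2$, step $i$ computes $\hat I$ with

$$(\alpha_t,\alpha_u,\beta_t,\beta_u)=n^{1/12}\big(c\hat b_t^{(i-1)},\,d\hat b_u^{(i-1)},\,d\hat b_t^{(i-1)},\,c\hat b_u^{(i-1)}\big)$$

and returns $\hat b^{(i)}=n^{-1/6}F(\hat\sigma^2,\hat I)$. Where $F$ is undefined, any positive values may be returned.

**Theorem 2.** *Suppose that $\Delta(I)>0$, condition U holds and $\hat\sigma^2$ is consistent. Then, for each fixed $i\ge5$,*

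$$\hat b_j^{(i)}=b_{j,\rm MISE}\{1+o_p(1)\}.$$

*If $\hat\sigma^2=\sigma^2+O_p(n^{-1/2})$, then, for each fixed $i\ge7$,*

$$\hat b_j^{(i)}=b_{j,\rm AMISE}\{1+O(n^{-1/6})+O_p(n^{-1/2})\},$$

*where the term $O(n^{-1/6})$ is non-random.*

*Proof.* We first show that $n^{(6-i)/12}\hat b^{(i)}$ converges in probability to a pair of positive constants for $0\le i\le4$. This is clear for $i=0$. If it holds for $i-1$, then step $i$ has $\xi=\zeta=(6-i)/12<\frac12$ and $\gamma=0$. By homogeneity,

$$n^\xi\hat b^{(i)}=F(\hat\sigma^2,\hat I/v_n).$$

The matrix $\hat I/v_n$ tends in probability to $V$ for $i\le3$, by (a), and to $I+V$ for $i=4$, by (b). Both limits are positive definite, which completes the induction.

Step 5 therefore has $\xi=\zeta=1/12$, and (c) gives $n^{1/6}\hat b^{(5)}\to F(\sigma^2,I)$ in probability. The same then holds at each later step. With Appendix C this proves the first assertion.

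Now let $\hat\sigma^2$ be root-$n$ consistent. If the pilot bandwidths at a step $i\ge5$ have exponent $\gamma$, then (3.2) and the smoothness of $F$ give

$$n^{1/6}\hat b^{(i)}=F(\sigma^2,I+D_n)+o_p(n^{-1/6-\gamma})+O_p(n^{-1/2}),\qquad D_n=O(n^{-1/6}).$$

We may thus take $\gamma=0$ at step 5, $\gamma=\frac16$ at step 6 and $\gamma=\frac13$ from step 7 on. With $\gamma=\frac13$ the display is the second assertion. ∎

## 4. AMENDMENTS AND EXAMPLES

Part (c) is the statement of HEWG without change, since $\zeta<\frac12$ is automatic there. Parts (a) and (b) have their formulae for $\hat I_{tt}$ and $\hat I_{uu}$, but differ from the printed version in three respects.

*The cross term.* In (a), HEWG give the limit of $\Delta(\hat I)/v_n$ as $2(V_{tt}V_{uu})^{1/2}$. The correct factor is $1+\rho$, which is always less than 2. In (b) they give $\Delta(I)+2(V_{tt}V_{uu})^{1/2}$. When $I_{tt}=I_{uu}$ and $V_{tt}=V_{uu}$, for example, this exceeds the true limit by $(1-\rho)V_{tt}$. The iteration uses only the positivity of these limits, so it is unaffected.

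For the other two points, take non-random bandwidths. Step 4 of Appendix B shows, without using condition U or $\zeta<\frac12$, that

$$V_{n,tt}=c_t^{-5}c_u^{-1}Q+o_p(1),\qquad Q=n\Big\|\sum_i\epsilon_i\,p*1_{A_i}\Big\|_\omega^2,$$

where $p(t,u)=(\alpha_t\alpha_u)^{-1/2}L(t/\alpha_t)M(u/\alpha_u)$. The formulae for $\hat I_{tt}$ in (a) and (b) therefore require $Q\to J$ in probability.

*Condition U cannot be omitted.* Let $\epsilon_i=\pm\sigma i$ with probability $1/(2i^2)$ each, and $\epsilon_i=0$ otherwise. Almost surely only finitely many errors are non-zero. Since $\|p*1_{A_i}\|_2=O(n^{-1})$, we have $Q\to0$ almost surely.

*The restriction $\zeta<\frac12$ cannot be omitted.* Divide the unit square into $n$ equal squares and let $\zeta\ge\frac12$. The functions $p*1_{A_i}$ are translates of one another with shrinking supports, so

$$EQ=\{\sigma^2+o(1)\}\|n\,p*1_{A_1}\|_2^2\le\{\sigma^2+o(1)\}R(L)R(M*G_n).$$

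Here $G_n$ is the uniform density on an interval of length $n^{-1/2}/\alpha_u$. This length is bounded away from 0, so Plancherel's identity gives $\limsup R(M*G_n)<R(M)$. Hence $\limsup EQ<J$, and Fatou's lemma excludes $Q\to J$ in probability.

## APPENDIX A

We collect two facts about non-random kernels. The letter $C$ denotes constants independent of $n$.

Only values of $r$ near $B$ enter the estimators at small bandwidths. After multiplying by a smooth cut-off function, we may suppose that $r\in C^4(\mathbf R^2)$ and that $r$ vanishes outside $A$. Put

$$\eta=Y-r,\qquad Z=\sum_i\epsilon_i1_{A_i}.$$

Then $\eta-Z$ is non-random, vanishes outside $A$ and is uniformly $O(n^{-1/2})$. For non-random $g\in L^2$, the Cauchy–Schwarz inequality gives

$$E\Big(\int g\eta\Big)^2=\Big\{\int g(\eta-Z)\Big\}^2+\sigma^2\sum_i\Big(\int_{A_i}g\Big)^2\le\frac Cn\|g\|_2^2.\tag{A.1}$$

**Lemma.** *Let $p$ and $q$ have the form $(h_th_u)^{-1/2}W(t/h_t)\tilde W(u/h_u)$, each with its own kernels $W,\tilde W\in\{K,L,M\}$ and its own non-random bandwidths. Suppose that each bandwidth satisfies $h\to0$ and $n^{1/2}h\to\infty$. Then $Q=n\langle p*Z,q*Z\rangle$ satisfies*

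$$EQ=\sigma^2I_f\int pq+o(1).$$

*Under condition U, also $Q-EQ=o_p(1)$.*

*Proof.* We have $Q=\sum_{i,l}a_{il}\epsilon_i\epsilon_l$ with $a_{il}=n\langle p*1_{A_i},q*1_{A_l}\rangle$. The cell diameters are $o(1)$ in units of the bandwidths. Continuity of translation in $L^2$ therefore gives

$$\|p*1_{A_i}-\lambda_i\,p(\cdot-x_i)\|_2\le\int_{A_i}\|p(\cdot-y)-p(\cdot-x_i)\|_2\,dy=o(n^{-1}),$$

and likewise for $q$. The functions $p$ and $q$ have constant $L^2$-norms and shrinking supports. Hence, uniformly in $i$ and $l$,

$$a_{il}=O(n^{-1}),\qquad a_{ii}=n\lambda_i^2\,\omega(x_i)\int pq+o(n^{-1}).$$

The Riemann sum $\sum n\lambda_i^2\omega(x_i)$ tends to $I_f$, which gives the mean.

Next, $a_{il}=0$ unless $A_l$ lies in a disc of radius $o(1)$ about $x_i$. Each cell has area at least $1/(Cn)$, so only $o(n^2)$ coefficients are non-zero. The off-diagonal part of $Q$ thus has variance at most $2\sigma^4\sum a_{il}^2=o(1)$.

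In the diagonal part, split $\epsilon_i^2$ according to whether it exceeds $T$. The bounded terms have total variance $O(T^2/n)$. The sum of the others has mean absolute value at most $C\sup_iE\{\epsilon_i^21(\epsilon_i^2>T)\}$. Let $n\to\infty$ and then $T\to\infty$. ∎

## APPENDIX B

We prove theorem 1. Define the linear maps

$$S_j(\phi)=\phi*\partial_j^2r,\qquad N_j(\phi)=(\partial_j^2\phi)*\eta.$$

Then

$$\hat I_{jk}=\langle S_j(\kappa_j)+N_j(\kappa_j),\,S_k(\kappa_k)+N_k(\kappa_k)\rangle.\tag{B.1}$$

*Step 1: representation of the random kernels.* Choose non-random $\delta=\delta_n=o(n^{-\gamma})$ such that, with probability tending to 1, $|\log(h/h^\circ)|\le\delta$ for all four pilot bandwidths $h$. On the exceptional event replace each $h$ by $h^\circ$. This does not affect the assertions.

For $W=\Lambda$ or $M$, put $\dot W=-(xW)'$. This function is bounded and vanishes outside $[-1,1]$, and integration by parts gives $\int\dot W=\int x\dot W=0$. Since $W$ is Lipschitz and $h\,\partial W_h/\partial h=\dot W_h$ almost everywhere,

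$$W_h=W_{h^\circ}+\int_{-\delta}^{\delta}\theta(s)\,\dot W_{h^\circ e^s}\,ds,\tag{B.2}$$

where $\theta$ is the signed indicator of the interval from 0 to $\log(h/h^\circ)$. For $W=\Lambda$ the same identity holds for the second derivatives, because $\Lambda''=L$ is Lipschitz and $\dot\Lambda''=-3L-xL'$ is bounded.

Multiplying the identities (B.2) for the two factors of $\kappa_j$ gives

$$\kappa_j=\kappa_j^\circ+\int\theta_j(z)\,\phi_{j,z}\,dz,\qquad|\theta_j|\le1.\tag{B.3}$$

Here $z$ ranges over the disjoint union of two intervals and a square, of total measure $4\delta+4\delta^2$. The kernel $\kappa_j^\circ$ has the bandwidths (3.1). Each $\phi_{j,z}$ is obtained from it by dotting one or both factors and multiplying their bandwidths by numbers in $[e^{-\delta},e^\delta]$. *Only the coefficient $\theta_j$ is random.*

Let $\mathcal K_j$ consist of $\kappa_j^\circ$ and all the $\phi_{j,z}$. We have $\int\kappa_j^\circ=1$ and $\int\phi_{j,z}=0$. Every $\phi\in\mathcal K_j$ has vanishing first moments, is supported within $Cn^{-\xi}$ of the origin and, by scaling, satisfies

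$$\|\phi\|_1\le C,\qquad\|\partial_j^2\phi\|_1\le Cn^{2\xi},\qquad\|\partial_j^2\phi\|_2^2\le Cnv_n.\tag{B.4}$$

*Step 2: the signal term.* Taylor's formula for the $C^2$-function $\partial_j^2r$ gives

$$\|S_j(\kappa_j^\circ)-\partial_j^2r\|_\infty\le Cn^{-2\xi},\qquad\|S_j(\phi_{j,z})\|_\infty\le Cn^{-2\xi}.$$

By (B.3), $\|S_j(\kappa_j)-S_j(\kappa_j^\circ)\|_\infty\le C\delta n^{-2\xi}$. Hence

$$\langle S_j(\kappa_j),S_k(\kappa_k)\rangle=I_{jk}+D_{n,jk}+o_p(n^{-2\xi-\gamma}),$$

where $D_{n,jk}=\langle S_j(\kappa_j^\circ),S_k(\kappa_k^\circ)\rangle-I_{jk}$ is non-random and $O(n^{-2\xi})$.

*Step 3: the cross terms.* Let $\phi\in\mathcal K_j$ and $\psi\in\mathcal K_k$. Two integrations by parts give

$$\langle S_k(\psi),N_j(\phi)\rangle=\int g\eta,\qquad g(y)=\int\partial_j^2\{\omega S_k(\psi)\}(x)\,\phi(x-y)\,dx.$$

Since $r\in C^4$ and $\|\psi\|_1\le C$, the derivatives of $S_k(\psi)$ up to order two are bounded by $C$. As $\omega$ is $C^2$ with compact support,

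$$\|g\|_2\le\|\phi\|_1\,\|\partial_j^2\{\omega S_k(\psi)\}\|_2\le C.$$

Thus $E|\langle S_k(\psi),N_j(\phi)\rangle|\le Cn^{-1/2}$ by (A.1). Now insert (B.3) for both $\kappa_j$ and $\kappa_k$, bound $|\theta_j|$ and $|\theta_k|$ by 1, and only then take expectations. This yields

$$E|\langle S_k(\kappa_k),N_j(\kappa_j)\rangle|\le C(1+2\delta)^4n^{-1/2}.$$

*Step 4: the noise term.* Put $V_{n,jk}=v_n^{-1}\langle N_j(\kappa_j),N_k(\kappa_k)\rangle$. Applying (A.1) at each point and using (B.4), we obtain $E\|N_j(\phi)\|_\omega^2\le Cv_n$ for all $\phi\in\mathcal K_j$. By (B.3) and Minkowski's inequality,

$$E\|N_j(\kappa_j)-N_j(\kappa_j^\circ)\|_\omega\le\int E\|N_j(\phi_{j,z})\|_\omega\,dz\le C\delta v_n^{1/2}.$$

In particular $V_n=O_p(1)$. With (B.1) and steps 2 and 3, this proves (3.2).

To find the limit of $V_n$, replace $\eta$ by $Z$ in $N_j(\kappa_j^\circ)$. By (B.4), the change is uniformly $O(n^{-1/2+2\xi})=o(v_n^{1/2})$. Therefore

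$$V_{n,jk}=v_n^{-1}\langle(\partial_j^2\kappa_j^\circ)*Z,(\partial_k^2\kappa_k^\circ)*Z\rangle+o_p(1).$$

Since $\zeta<\frac12$, the lemma applies to each pair of the functions

$$p_t=\{(\alpha_t^\circ)^5\alpha_u^\circ\}^{1/2}\,\partial_t^2\kappa_t^\circ,\qquad p_u=\{\beta_t^\circ(\beta_u^\circ)^5\}^{1/2}\,\partial_u^2\kappa_u^\circ.$$

A change of variables gives

$$\int p_j^2=R(L)R(M),\qquad\int p_tp_u=R(L)R(M)\,\tau(\alpha_t^\circ/\beta_t^\circ)\,\tau(\beta_u^\circ/\alpha_u^\circ).$$

The product of the two values of $\tau$ tends to $\rho$, because $\tau$ is continuous and $|\tau(a)|\le Ca^{-1/2}$. Under condition U we conclude that $V_n\to V$ in probability.

Parts (a), (b) and (c) follow by putting $v_n\to\infty$, $v_n=1$ and $v_n=n^{-1/2}$ in (3.2). The statements about $\Delta$ follow because it is homogeneous of degree 1 and smooth wherever the diagonal entries are positive. ∎

## APPENDIX C

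For completeness we verify that $b_{\rm MISE}\sim b_{\rm AMISE}$ when $\Delta(I)>0$. This is not used in theorem 1.

By Taylor's formula, the bias of the regression estimator is

$$\tfrac12\mu_2(b_t^2\partial_t^2r+b_u^2\partial_u^2r)+O(|b|^3+n^{-1/2}),$$

uniformly on $B$ and in $b\in(0,h_0]^2$. Together with the formula for $EQ$ in the lemma, this shows that $\mathrm{MISE}/\mathrm{AMISE}\to1$ along every sequence for which $n^{1/6}b$ stays in a compact subset of $(0,\infty)^2$. The function $a\mapsto n^{2/3}\mathrm{AMISE}(n^{-1/6}a)$ is continuous, does not depend on $n$ and has a unique minimizer. It therefore suffices to show that $\mathrm{MISE}(b)=O(n^{-2/3})$ confines $n^{1/6}b$ to such a compact set.

By (2.1) and $\Delta(I)>0$, the leading bias term has $\omega$-norm at least $|b|^2/C$. For small $h_0$ this forces $|b|=O(n^{-1/6})$.

At each point of $B$ the weights of the estimator sum to 1, and at most $Cn(b_t+n^{-1/2})(b_u+n^{-1/2})$ of them are non-zero. The variance is at least $\sigma^2$ divided by this number. Hence

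$$(b_t+n^{-1/2})(b_u+n^{-1/2})\ge n^{-1/3}/C.$$

Combined with the upper bound on $|b|$, this gives $b_t,b_u\ge n^{-1/6}/C$ for large $n$. ∎
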